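# CLOSED FORM BAYES ESTIMATORS FOR DIRECTIONAL DATA AND A LÉVY–KHINTCHINE TYPE FORMULA ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

This paper determines when the Bayes estimator of a direction, based on one observation $x$ and squared error loss, is the direction of a resultant $x+a\eta$. The sampling density is assumed rotationally symmetric and strictly unimodal, with nonzero Legendre coefficients. The priors with this property are characterized by a three-term recurrence. Absolutely monotone ones exist for every weight $a>0$ if and only if a formula of Lévy–Khintchine type holds. The formula is verified in every dimension for the Poisson kernel, spherical Cauchy and isotropic projected normal distributions. It fails for Brownian motion: for the wrapped normal distribution with variance $V$, the resultant estimator is admissible when $a\le1$ and inadmissible when $a>e^{V}$. With two or more observations, it is Bayes only for the Fisher–von Mises distribution.

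*AMS subject classifications.* Primary 62H11, 62C10; secondary 62E10, 60E07.

*Key words and phrases.* Admissibility, conjugate prior, projected normal distribution, spherical harmonics, Stieltjes function.

## 1. Introduction

Bayesian analysis of directional data has few exact formulas. Let $X$ have density $f(\mu\cdot x)$ on the unit sphere $S^d\subset\mathbf R^{d+1}$, $d\ge1$, and let the mean direction $\mu$ have prior $\pi$. Under squared error loss $1-\mu\cdot\mu^*$, the Bayes estimator is

$$
\frac{v(x)}{\|v(x)\|},\qquad v(x)=\int_{S^d}\mu\, f(\mu\cdot x)\,\pi(d\mu);\tag{1}
$$

see Healy and Kim (1996). If $f$ and $\pi$ are Fisher–von Mises distributions with concentrations $\kappa$ and $a\kappa$, and $\pi$ is centered at $\eta$, then (1) reduces to the *resultant estimator*

$$
\delta_a(x)=\frac{x+a\eta}{\|x+a\eta\|};\tag{2}
$$

see Mardia and El-Atoum (1976). The prior then counts as $a$ observations at $\eta$. Healy and Kim remark on the scarcity of closed forms, and go on to estimate $\pi$ from the data. In the recent work of Jaffe, Santoro and Sen (2026), the Bayes estimator for geodesic loss is replaced by a more tractable surrogate.

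In this paper we ask for which sampling densities and priors (1) is exactly (2).

The Euclidean version has a classical answer. In a centered location model whose error has a nonvanishing characteristic function, the posterior mean is $x/(1+a)$ exactly when the characteristic function of the prior is the $(1/a)$th power of that of the error. Thus every weight is available exactly when the error is infinitely divisible. See Kagan, Linnik and Rao (1973), Diaconis and Ylvisaker (1985) and Akyol, Viswanatha and Rose (2012). Exponential families are treated by Diaconis and Ylvisaker (1979), and other losses by Barnes, Dytso, Liu and Poor (2023).

On the sphere, the closest results known to us characterize the Fisher–von Mises distribution through its maximum likelihood estimator; see Bingham and Mardia (1975) and Duerinckx and Ley (2012). We know of no earlier treatment of the Bayesian question. The Euclidean argument does not carry over, because (2) prescribes only the direction of the posterior mean. Neither does the Euclidean answer. Brownian motion is infinitely divisible under spherical convolution, yet it allows only a bounded set of weights.

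The paper is arranged as follows.

In Section 2 we collect some facts about spherical harmonics and absolutely monotone densities. The latter play the part of normal scale mixtures.

In Section 3 we state the main results, for strictly unimodal $f$ with nonzero Legendre coefficients. We characterize all priors that lead to (2). We then parametrize all $f$ for which such a prior exists, and is absolutely monotone, for every $a$. The parameters form an infinite dimensional convex cone, in which the Fisher–von Mises family is a single ray. With two or more observations only this ray remains.

In Section 4 we treat the standard models. The Poisson kernel, the spherical Cauchy distribution and the isotropic projected normal distribution belong to the cone. For the wrapped normal distribution with small variance there is a transition near $a=1$.

Section 5 explains how to compute the priors. The main proofs are in Section 6, and the special function arguments are in the Appendix.

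## 2. Fourier analysis of zonal measures

Densities are taken with respect to the uniform probability measure $dx$ on $S^d$. We use coordinates $x_0,\dots,x_d$ with $\eta=(1,0,\dots,0)$, and write

$$
\lambda_l=l(l+d-1),\qquad \nu_l=l+\tfrac12(d-1),
$$

so that $\nu_l^2=\lambda_l+\nu_0^2$. A spherical harmonic of degree $l$ is a homogeneous harmonic polynomial of that degree on $\mathbf R^{d+1}$. Let $P_l$ be the Legendre (Gegenbauer) polynomial of $S^d$, normalized by $P_l(1)=1$.

A probability measure $\pi$ is *zonal* if it is invariant under all orthogonal transformations fixing $\eta$. It is then determined by its coefficients $\hat\pi_l=\int P_l(\eta\cdot x)\,\pi(dx)$. These satisfy $\hat\pi_0=1$ and $|\hat\pi_l|\le1$, and they tend to $0$ if $\pi$ has a density. We write $\hat f_l$ for the coefficients of $f(\eta\cdot x)\,dx$. The Funk–Hecke formula says that

$$
\int Y\,d\pi=\hat\pi_l\,Y(\eta)\tag{3}
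$$

for every harmonic $Y$ of degree $l$.

For a sequence $c$, define

$$
Dc_l=\frac{c_{l-1}-c_{l+1}}{2l+d-1},\qquad l\ge1.\tag{4}
$$

Let $u\wedge w$ be the matrix $(u_iw_j-u_jw_i)$. If $Y$ is a harmonic of degree $l\ge1$, then the components of

$$
\nabla Y,\qquad x\wedge\nabla Y,\qquad xY-\frac{\|x\|^2\,\nabla Y}{2l+d-1}
$$

are harmonics of degrees $l-1$, $l$ and $l+1$, respectively. Applying (3) to the first and third of these gives

$$
\eta\wedge\int xY(x)\,\pi(dx)=D\hat\pi_l\;\eta\wedge\nabla Y(\eta).\tag{5}
$$

For $l=0$ the left side vanishes. We will also use the Bessel function formulas

$$
\int e^{r\eta\cdot x}P_l(\eta\cdot x)\,dx=\Gamma(\nu_0+1)\Big(\frac2r\Big)^{\nu_0}I_{\nu_l}(r),
\qquad
\frac{I_{\nu-1}(r)-I_{\nu+1}(r)}{2\nu}=\frac{I_\nu(r)}{r}.\tag{6}
$$

For $n=0,1,\dots$, let $B_n$ be the distribution with density proportional to $(1+\eta\cdot x)^n$. By the Rodrigues formula its coefficients are

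$$
b_n(l)=\frac{n!\,(n+d-1)!}{(n-l)!\,(n+l+d-1)!}\tag{7}
$$

for $l\le n$, and $0$ for $l>n$. Let $B_\infty$ be the point mass at $\eta$, so that $b_\infty(l)=1=\lim_n b_n(l)$.

We call a mixture $\sum_{0\le n\le\infty}p_nB_n$ *absolutely monotone*. By Bernstein's theorem, those with $p_\infty=0$ are exactly the densities $g(\eta\cdot x)$ for which $g$ and all its derivatives are nonnegative on $(-1,1)$. Since $\{0,1,\dots,\infty\}$ is compact, the absolutely monotone distributions form a compact set under convergence of coefficients. Mixtures of this kind are familiar from the Wright–Fisher diffusion; see Tavaré (1984).

The following identities are verified in the Appendix.

LEMMA 2.1. *Let $m,n$ be finite and $l\ge1$. Put $\gamma_n=(2n+d)/\lambda_{n+1}$. There are constants $h_{nm}^k\ge0$ such that*

$$
Db_n(l)=\gamma_n\,b_{n+1}(l),\tag{8}
$$

$$
b_n(l)\,b_m(l)=\sum_{k=1}^{\min(n,m)}h_{nm}^k\,b_k(l).\tag{9}
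$$

*If $u<\lambda_1$ and $e_m=\prod_{j>m}(1-u/\lambda_j)$, then*

$$
\frac1{\lambda_l-u}=\sum_{1\le m<\infty}\frac{b_m(l)}{\lambda_m\,e_{m-1}}.\tag{10}
$$

## 3. Conjugate priors

We impose the following condition on the sampling density.

**(A)** The function $f$ is strictly increasing on $(-1,1)$, and $\hat f_l\ne0$ for all $l$.

The second requirement is the one under which Healy and Kim (1996) recover the prior from the marginal density.

A prior is any probability measure on $S^d$; no symmetry is assumed. We call it *conjugate with weight* $a>0$ if $\delta_a$ is a Bayes estimator for it. This is conjugacy in the sense of the linearity property of Diaconis and Ylvisaker. It does not mean that the posterior lies in the same family as the prior.

The answer depends on $f$ through the sequence

$$
\alpha_l=\frac{D\hat f_l}{\hat f_l}=\frac{\hat f_{l-1}-\hat f_{l+1}}{(2l+d-1)\,\hat f_l},\qquad l\ge1.\tag{11}
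$$

Under (A) we have $\hat f_1>0$ and $\hat f_2<1$, so $\alpha_1>0$.

THEOREM 3.1. *Assume* (A) *and let $a>0$.*

(a) *A prior $\pi$ is conjugate with weight $a$ if and only if it is zonal and*

$$
a\,D\hat\pi_l=\alpha_l\,\hat\pi_l\qquad\text{for all } l\ge1.\tag{12}
$$

(b) *If one such prior has a density, it is the only such prior.*

(c) *The estimator $\delta_a$ is admissible, among all randomized estimators, if and only if such a prior exists.*

For $a=1$ the prior $f(\eta\cdot\mu)\,d\mu$ always solves (12). For other weights, the difficulty is to decide whether some solution of the recurrence belongs to a positive measure. The next theorem is our main result.

THEOREM 3.2. *Under* (A) *the following are equivalent.*

(i) *For every $a>0$ there is an absolutely monotone conjugate prior with weight $a$.*

(ii) *There is such a prior for an unbounded set of weights.*

(iii) *There are $\sigma\ge0$ and $w_m\ge0$, with $\sum w_m<\infty$, such that*

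$$
\alpha_l=\sigma+\sum_{1\le m<\infty}w_m\,b_m(l)\qquad\text{for all } l\ge1.\tag{13}
$$

*In that case each of these priors has a density and is the only conjugate prior of its weight. The pairs $(\sigma,w)$ that occur are exactly those with $\sigma>0$ or $\sum mw_m=\infty$, and each comes from exactly one $f$ satisfying* (A).

To see the analogy with the Lévy–Khintchine formula, consider a normal scale mixture on the line whose variance is infinitely divisible. Its characteristic function $\varphi$ satisfies

$$
-\frac{\varphi'(\xi)}{\xi\,\varphi(\xi)}=\sigma+\int e^{-u\xi^2/2}\,w(du).
$$

In (13) the derivative has become the difference (4). The Fisher–von Mises distribution, for which $\alpha_l=1/\kappa$ by (6), supplies the normal component. Since $D$ has no product rule of the usual kind, the priors cannot be obtained by taking powers of $\hat f$. We construct them by a positive recursion, in the spirit of the one used by Katti (1967) for integer-valued laws.

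Absolute monotonicity is a real restriction in Theorem 3.2. If $f\propto e^{\kappa t}+\varepsilon e^{-\kappa t}$ with $0<\varepsilon<e^{-2\kappa}$, then (6) shows that the density proportional to $e^{a\kappa t}+\varepsilon e^{-a\kappa t}$ solves (12) for every $a$. It is not monotone when $a$ is large. Outside the absolutely monotone class we have the criterion of Theorem 3.1, but no parametrization.

Recall that a *Stieltjes function* is a finite function on $(0,\infty)$ of the form $\phi(z)=\sigma+\int_{[0,\infty)}(z+y)^{-1}\Lambda(dy)$, with $\sigma\ge0$ and $\Lambda$ a positive measure. Integrating (10) gives a convenient sufficient condition.

COROLLARY 3.3. *If $\phi$ is a Stieltjes function and $u<\lambda_1$, then the sequence $\phi(\lambda_l-u)$ has the form* (13).

With repeated observations the situation is rigid, as in the Kagan–Linnik–Rao theorem on the line.

THEOREM 3.4. *Assume* (A), *and let $k\ge2$ and $a>0$. Given $\mu$, let $X_1,\dots,X_k$ be independent with density $f(\mu\cdot x)$. The direction of $X_1+\dots+X_k+a\eta$ is a Bayes estimator for some prior if and only if $f$ is a Fisher–von Mises density.*

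## 4. Applications

We first give examples in which the priors are explicit. We then turn to two families covered by Corollary 3.3, and finally to Brownian motion.

**4.1. Fisher–von Mises and Poisson kernel distributions.** By (6), the density proportional to $e^{\kappa t}$ satisfies (A) for every $\kappa>0$. Theorem 3.1 shows that the usual prior is the only one leading to (2).

The Poisson kernel

$$
f(t)=\frac{1-\rho^2}{(1-2\rho t+\rho^2)^{(d+1)/2}},\qquad 0<\rho<1,
$$

is the wrapped Cauchy density when $d=1$. It has $\hat f_l=\rho^l$, so $\alpha_l=(\rho^{-1}-\rho)/(2\nu_l)$. Hence (12) is solved by the Poisson kernel whose parameter $r$ satisfies $a(r^{-1}-r)=\rho^{-1}-\rho$. In every dimension, then, the Bayes estimator for this pair is the direction of

$$
\frac{\rho}{1-\rho^2}\,x+\frac{r}{1-r^2}\,\eta.\tag{14}
$$

The two examples can be added in the cone. For $\omega\ge0$, the sequence $\alpha_l=(1+\omega/\nu_l)/\kappa$ is a Stieltjes function of $\nu_l^2$. By Theorem 3.2, (6) and Lemma 6.1 below, there is an absolutely monotone density with coefficients

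$$
I_{\nu_l+\omega}(\kappa)\big/I_{\nu_0+\omega}(\kappa).
$$

Its conjugate priors are obtained by replacing $\kappa$ by $a\kappa$. Thus the Fisher–von Mises rule for combining prior and data holds unchanged in the family of each order $\omega$.

**4.2. Cauchy type and projected normal distributions.** The densities

$$
f(t)\propto(c-t)^{-\beta},\qquad c>1,\ \beta>0,\tag{15}
$$

form the heavy tailed part of the family of Jones and Pewsey (2005). The case $\beta=d$ is the spherical Cauchy distribution of Kato and McCullagh (2020). The isotropic projected normal distribution is the law of $Z/\|Z\|$, where $Z\sim N(\xi\mu,I_{d+1})$ and $\xi>0$.

THEOREM 4.1. *For every $d\ge1$, the densities* (15) *and the isotropic projected normal densities satisfy* (A) *and* (13). *Consequently, for every $a>0$, the estimator $\delta_a$ is admissible and is Bayes for exactly one prior.*

For (15), this is a spherical counterpart of the theorem of Grosswald (1976) that Student's distribution is infinitely divisible. We follow him in showing that a ratio of special functions is a Stieltjes function. The projected normal case needs a further argument, because its two special functions differ by half of a contiguous step.

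**4.3. Brownian motion.** The Brownian motion distribution has $\hat f_l=e^{-\tau\lambda_l}$, $\tau>0$. For $d=1$ it is the wrapped normal distribution with variance $2\tau$. Here

$$
\alpha_l=e^{-\tau}\,\frac{\sinh(2\tau\nu_l)}{\nu_l}\tag{16}
$$

is increasing and unbounded, so (13) fails.

THEOREM 4.2. *The Brownian motion density satisfies* (A), *and the following hold.*

(a) *For every $d\ge1$ and $0<a\le1$, there is an absolutely monotone conjugate prior, and $\delta_a$ is admissible.*

(b) *For every $d\ge1$ and $a>(d+1)\alpha_1\alpha_2/(\alpha_2-\alpha_1)$, there is no conjugate prior of any kind, and $\delta_a$ is inadmissible.*

(c) *For $d=1$, the conclusion of* (b) *holds for all $a>e^{2\tau}$.*

A concentrated wrapped normal distribution is very close to a von Mises distribution, for which every weight is admissible. Nevertheless its own admissible weights shrink to $(0,1]$ as $\tau\to0$. We do not determine the exact set of admissible weights for fixed $\tau$.

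## 5. Computational considerations

The estimator (2) can be evaluated without knowing the prior. When the prior itself is wanted, it is easily computed. Under the conditions of Theorem 3.2, the numbers $s_l=(2l+d-1)\alpha_l/a$ and $r_l=\hat\pi_l/\hat\pi_{l-1}$ are positive, and (12) reads

$$
r_l=\frac1{s_l+r_{l+1}}.\tag{17}
$$

Run (17) downward from $l=B$, once with $r_{B+1}=0$ and once with $r_{B+1}=\infty$. This encloses each of $r_1,\dots,r_B$ in $O(B)$ operations, with no subtractions. Lemma 6.1 gives $\sum s_l=\infty$, which by the Seidel–Stern theorem is the condition for such a continued fraction to converge. Each enclosure therefore shrinks to a point as $B\to\infty$.

On the circle, recurrences of the form (12) also describe equilibria of noisy phase oscillators, and their solution by continued fractions is standard there. See Risken (1989) and, for the wrapped Cauchy case, Tönjes and Pikovsky (2020).

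The closed form also simplifies empirical Bayes estimation within a conjugate family. In the Poisson kernel model, the marginal mean of $X$ is $\rho r\eta$. The mean of $n$ past observations, divided by $\rho$, is thus unbiased for the only unknown vector in (14). It takes $O(n)$ operations and no spherical transform.

## 6. Proofs

We begin with a uniqueness lemma.

LEMMA 6.1. *Let $c$ solve $c_{l-1}-c_{l+1}=s_lc_l$, $l\ge1$, and suppose $c_l\to0$. If $c'$ is a bounded solution with $c_0'=1$, then $c=c_0c'$. If $c_0\ne0$, then $\sum|s_l|=\infty$.*

PROOF. The quantity $c_lc'_{l+1}-c_{l+1}c'_l$ changes only its sign when $l$ increases by one, and it tends to $0$. It therefore vanishes at $l=0$, which proves the first claim. Next, $M_l=\max(|c_l|,|c_{l+1}|)$ satisfies $M_{l-1}\le(1+|s_l|)M_l$. If $\sum|s_l|<\infty$, this forces $M_0=0$. □

PROOF OF THEOREM 3.1. The Bayes risk of an estimator $\delta$ is $1-\int\delta\cdot v\,dx$. Hence $\pi$ is conjugate if and only if $v(x)$ is almost everywhere a nonnegative multiple of $x+a\eta$. Consider first the weaker condition

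$$
v(x)\wedge(x+a\eta)=0\quad\text{almost everywhere}.\tag{18}
$$

Integrate against a harmonic $Y$ of degree $l$, and apply (3) and (5) to $f$, with pole $\mu$. After division by $\hat f_l$, we find that (18) is equivalent to

$$
\int\mu\wedge\{\alpha_l\nabla Y(\mu)+aY(\mu)\eta\}\,\pi(d\mu)=0\tag{19}
$$

for all $l\ge0$ and all $Y$ of degree $l$. Here we set $\alpha_0=0$.

We claim that (18) forces $\pi$ to be zonal. Let $\pi'$ be the image of $\pi$ under an orthogonal transformation fixing $\eta$. It also satisfies (18). The signed measure $\chi=\pi-\pi'$ annihilates all functions of $\mu_0$, including constants.

Suppose that $\chi$ annihilates all polynomials of degree at most $l$. Since $\mu\wedge\nabla Y$ has degree $l$, (19) gives $\int\mu_jY\,d\chi=0$ for $j\ge1$. On the sphere, a monomial of degree $l$ is a harmonic of degree $l$ plus a polynomial of lower degree. Thus $\chi$ annihilates every monomial of degree $l+1$ containing some $\mu_j$ with $j\ge1$. It also annihilates $\mu_0^{l+1}$. By induction $\chi=0$, and the claim follows.

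For zonal $\pi$, condition (19) is automatic when $l=0$. When $l\ge1$, (3) and (5) reduce it to

$$
(\alpha_l\hat\pi_l-aD\hat\pi_l)\;\eta\wedge\nabla Y(\eta)=0.
$$

The last factor is nonzero for $Y=(\mu_0+i\mu_1)^l$. Hence (18) holds if and only if $\pi$ is zonal and satisfies (12).

It remains to check the sign. Such a $\pi$ is not concentrated on $\{\eta,-\eta\}$. Otherwise (12) would give $\alpha_l=0$ for even $l$, so that $\hat f_1=\hat f_3=\cdots$, whereas $\hat f_1\neq0$ and $\hat f_l\to0$. For $x\ne\pm\eta$, let $u$ be the unit vector along $x-x_0\eta$, and put $\mu'=\mu-2(u\cdot\mu)u$. This reflection preserves $\pi$, so for almost all $x$,

$$
u\cdot v(x)=\frac12\int(u\cdot\mu)\{f(\mu\cdot x)-f(\mu'\cdot x)\}\,\pi(d\mu).
$$

By (A) the integrand is positive wherever $u\cdot\mu\ne0$, and that set has positive measure. Since $u\cdot(x+a\eta)>0$ as well, $v(x)$ is a strictly positive multiple of $x+a\eta$. This proves (a). Part (b) follows from Lemma 6.1.

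If a conjugate prior exists, then $v\ne0$ almost everywhere. So $\delta_a$ is the unique Bayes estimator and is admissible. The converse is Wald's argument. The risk functions of randomized estimators form a convex subset of $C(S^d)$. If $\delta_a$ is admissible, this set misses the open convex set of functions strictly below the risk of $\delta_a$. A separating functional is a positive measure, and after normalization it is a prior for which $\delta_a$ is Bayes. □

LEMMA 6.2. *For any sequence $\alpha$ of the form* (13), *there is an absolutely monotone $\pi$ with $D\hat\pi_l=\alpha_l\hat\pi_l$ for all $l\ge1$. All its coefficients are positive. It has a density if $\sum_l(2l+d-1)\alpha_l=\infty$.*

PROOF. Suppose first that $\sigma=0$ and $w_m=0$ for $m>N$. Define $p_{N-1},\dots,p_0$, in this order, by

$$
\gamma_{k-1}\,p_{k-1}=w_k+\sum_{n=k}^{N-1}\sum_{m=k}^{N}p_n\,w_m\,h_{nm}^k,\qquad k=N,\dots,1.
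$$

These numbers are nonnegative. Put $c_l=1+\sum_{n<N}p_nb_n(l)$. Multiply the display by $b_k(l)$ and sum over $k$. By (8) and (9), the result is $Dc_l=\alpha_lc_l$. So we may take $\pi$ proportional to $B_\infty+\sum_{n<N}p_nB_n$.

In general, move $\sigma$ and all $w_m$ with $m>N$ to the index $N$. The resulting sequences converge to $\alpha$ as $N\to\infty$. By compactness, a subsequence of the corresponding solutions converges to an absolutely monotone solution $\pi=\sum p_nB_n$.

If $\hat\pi_l=0$, then $p_n=0$ for $n\ge l$, so $\hat\pi_{l+1}=0$ too. The recurrence would then give $\hat\pi_0=0$, which is false. Finally, $\hat\pi_l\ge p_\infty$, so

$$
p_\infty\sum_{l=1}^L(2l+d-1)\alpha_l\le\sum_{l=1}^L(\hat\pi_{l-1}-\hat\pi_{l+1})\le2 .
$$

Thus $p_\infty=0$ when the series diverges. □

PROOF OF THEOREM 3.2. Assume (iii). Lemma 6.1, applied to $\hat f$, gives $\sum(2l+d-1)\alpha_l=\infty$. Lemma 6.2, applied to $\alpha/a$, then gives an absolutely monotone density satisfying (12). By Theorem 3.1 it is the unique conjugate prior. This proves (i), and (i) clearly implies (ii).

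Assume (ii), and let $\pi^a=\sum p_n^aB_n$ be conjugate with weight $a$. By (8) and (12),

$$
\alpha_l\,\hat\pi^a_l=\sum_{1\le m<\infty}w_m^a\,b_m(l),\qquad w^a_m=a\,\gamma_{m-1}\,p^a_{m-1}.\tag{20}
$$

Since $b_m(1)=m/(m+d)\ge1/(d+1)$, the case $l=1$ gives $\sum_m w_m^a\le(d+1)\alpha_1$. It follows that $p_n^a\to0$ for each finite $n$ as $a\to\infty$, and hence that $\hat\pi_l^a\to1$. It also follows that a subsequence of the measures $w^a$ converges weakly on the compact set $\{1,2,\dots,\infty\}$. Passing to the limit in (20) gives (13), with $\sigma$ the limiting mass at $\infty$.

For the last assertion, multiply (8) by $2l+d-1$ and sum over $l$. This gives

$$
\sum_{l\ge1}(2l+d-1)\,b_m(l)=\frac{1+b_{m-1}(1)}{\gamma_{m-1}}=m.
$$

So $\sum(2l+d-1)\alpha_l=\infty$ if and only if $\sigma>0$ or $\sum mw_m=\infty$. We have seen that this condition is necessary. If it holds, Lemma 6.2 supplies an absolutely monotone density with positive coefficients and the given $\alpha$. This density is nonconstant, so it satisfies (A). It is unique by Lemma 6.1. □

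PROOF OF THEOREM 3.4. Sufficiency is classical. For necessity, suppose the estimator is Bayes for $\pi$. Then, almost everywhere,

$$
\int\mu\wedge(x_1+\dots+x_k+a\eta)\prod_jf(\mu\cdot x_j)\,\pi(d\mu)=0.
$$

Integrate against $Y(x_1)Z(x_2)$, where $Y$ and $Z$ are harmonics of degrees $l$ and $m$. As before, we obtain

$$
\int\mu\wedge\{\alpha_lZ\nabla Y+\alpha_mY\nabla Z+aYZ\eta\}\,d\pi=0.\tag{21}
$$

The case $Z=1$ is (19), so $\pi$ is zonal and satisfies (12).

Now put $\zeta=\mu_0+i\mu_1$, $Y=\zeta^l$, $Z=\zeta^{n-l}$ and $\beta_l=l\alpha_l$. Subtract from (21) the identity (19) for the harmonic $\zeta^n$, and use (3). This yields

$$
(\beta_l+\beta_{n-l}-\beta_n)\,\hat\pi_n=0,\qquad 0\le l\le n.\tag{22}
$$

By (12), no two consecutive coefficients of $\pi$ vanish. So there are arbitrarily large $n$ with $\hat\pi_n\hat\pi_{n+j}\ne0$ for $j=1$ or $j=2$. Comparing (22) at $n$ and $n+j$ shows that $\beta_{l+j}-\beta_l$ is constant for $0\le l\le n$. In either case $\beta_{l+2}=\beta_l+\beta_2$ for $l<n$, and hence for all $l$.

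Next, $\hat\pi_n\ne0$ for some even $n\ge2$. Otherwise the average of $\pi$ and its antipodal image would be uniform, so $\pi$ would have a density. Then (12) would give $\hat\pi_1=\hat\pi_3=\dots=0$, and two consecutive coefficients would vanish.

For this even $n$, (22) with $l=1$ gives $\beta_2=2\beta_1$. Therefore $\beta_l=l\beta_1$, that is, $\alpha_l=\alpha_1>0$ for all $l\geq1$. By (6) and Lemma 6.1, $f$ is the Fisher–von Mises density with $\kappa=1/\alpha_1$. □

## APPENDIX

PROOF OF LEMMA 2.1. From (7),

$$
\begin{aligned}
\lambda_{n+1}\,b_n(l-1)&=(n+l+d)(n+l+d-1)\,b_{n+1}(l),\\
\lambda_{n+1}\,b_n(l+1)&=(n-l+1)(n-l)\,b_{n+1}(l).
\end{aligned}
$$

The two factors on the right differ by $(2l+d-1)(2n+d)$, which proves (8).

For (9), take

$$
h_{nm}^k=\binom nk\binom{m+d-1}{m-k}\Big/\binom{n+m+d-1}{m}.
$$

Both sides vanish if $l>\min(n,m)$. For $l\le k\le\min(n,m)$,

$$
\binom nk\binom{m+d-1}{m-k}b_k(l)=\frac{n!\,(m+d-1)!}{(n-l)!\,(m+l+d-1)!}\binom{n-l}{k-l}\binom{m+l+d-1}{m-k}.
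$$

By Vandermonde's identity, the product of the last two factors sums over $k$ to $\binom{n+m+d-1}{m-l}$. This gives (9).

Finally, (7) gives $b_{m-1}(l)=(1-\lambda_l/\lambda_m)b_m(l)$, so

$$
\frac{b_m(l)}{e_m}-\frac{b_{m-1}(l)}{e_{m-1}}=\frac{(\lambda_l-u)\,b_m(l)}{\lambda_m\,e_{m-1}}.
$$

Sum over $m\ge1$, using $b_0(l)=0$ and $b_m(l)/e_m\to1$, to obtain (10). □

A positive function $\psi$ on $(0,\infty)$ is a *complete Bernstein function* if it extends analytically to $\mathbf C\setminus(-\infty,0]$ with $\operatorname{Im}\psi\ge0$ on the upper half-plane. We use two facts: $1/\psi$ is then a Stieltjes function, and a positive finite pointwise limit of complete Bernstein functions is again one. See Schilling, Song and Vondraček (2012), Theorems 6.2 and 7.3 and Corollary 7.6.

PROOF OF THEOREM 4.1. Both densities have the form

$$
f(t)\propto\int_0^\infty r^{s+\nu_0}\,k(r)\,e^{rt}\,dr .
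$$

For (15), $k(r)=e^{-cr}$ and $s=\beta-1-\nu_0$. For the projected normal density, $k(r)=e^{-r^2/(4y)}$ with $y=\xi^2/2$, and $s=(d+1)/2$. By (6), condition (A) holds and

$$
\frac1{\alpha_l}=\frac{J_{s+1}(\nu_l)}{J_s(\nu_l)},\qquad J_s(\nu)=\int_0^\infty r^{s-1}k(r)\,I_\nu(r)\,dr.\tag{23}
$$

Put $s_-=\max(-s,0)$, and note that $s_-<\nu_1$. By Corollary 3.3, it suffices to show that $J_{s+1}/J_s$ is a complete Bernstein function of $\nu^2-s_-^2$.

*The densities* (15). For real $\nu>s_-$, termwise integration shows that $J_s$ is a multiple, not depending on $c$, of

$$
\Psi(c)=\sum_{j\ge0}\frac{(s+\nu)_{2j}}{4^j\,j!\,(\nu+1)_j}\,c^{-s-\nu-2j},
$$

where $(\cdot)_j$ is the rising factorial. Hence $J_{s+1}/J_s=-\Psi'(c)/\Psi(c)>0$. The series is analytic in $\operatorname{Re}\nu>0$, and comparison of coefficients gives

$$
\{(c^2-1)^{s+1/2}\Psi'\}'=(\nu^2-s^2)(c^2-1)^{s-1/2}\Psi .
$$

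Multiply by $\overline\Psi$, integrate from $c$ to $\infty$ and take imaginary parts. The boundary term at infinity vanishes because $\operatorname{Re}\nu>0$. We get

$$
-(c^2-1)^{s+1/2}\operatorname{Im}(\overline\Psi\,\Psi')=\operatorname{Im}(\nu^2)\int_c^\infty(u^2-1)^{s-1/2}|\Psi(u)|^2\,du .
$$

So for nonreal $\nu$ we have $\Psi(c)\ne0$, and $\operatorname{Im}(-\Psi'/\Psi)$ has the sign of $\operatorname{Im}\nu^2$. This is the required property.

*The projected normal density.* We let $s$ vary over $[1,\infty)$ and write $\vartheta=y\,\partial/\partial y$. Termwise integration shows that $J_s$ is a nonzero multiple, not depending on $y$, of $y^{s/2}e^{y/2}\Psi$, where now

$$
\Psi=y^{\nu/2}e^{-y/2}\,{}_1F_1\big(\tfrac12(s+\nu);\,\nu+1;\,y\big).
$$

Kummer's equation becomes

$$
\vartheta^2\Psi=U\Psi,\qquad U=\tfrac14\{\nu^2+2(s-1)y+y^2\}.\tag{24}
$$

Differentiation in $y$ raises $s$ by two rather than one. We therefore study first

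$$
W_s(\nu)=\frac{J_{s+2}}{4yJ_s}=\frac{\vartheta J_s}{J_s}=\frac{s+y}2+\frac{\vartheta\Psi}{\Psi}.
$$

Let $\nu$ range over the closed first quadrant. On the real axis $W_s>0$. In the interior, (24) gives

$$
\operatorname{Im}(\overline\Psi\,\vartheta\Psi)=\tfrac14\operatorname{Im}(\nu^2)\int_0^y|\Psi(u)|^2\,\frac{du}u>0.
$$

For $\nu=i\omega$ with $\omega>0$, the left side is constant in $y$, and letting $y\to0$ shows that it equals $\omega/2$. Thus $\Psi\neq0$, and $\theta_s=\arg W_s$ takes values in $[0,\pi)$. It is continuous on the quadrant, harmonic inside and zero on the real axis.

We claim that $\theta_s$ is nonincreasing in $s$. Take $\nu=i\omega$ and write $Q=|\Psi|^2=\sum_{n\ge0}Q_ny^n$. Since $U$ is real, (24) implies $\vartheta^3Q=4U\vartheta Q+2(\vartheta U)Q$. In terms of coefficients,

$$
n(n^2+\omega^2)\,Q_n=(s-1)(2n-1)\,Q_{n-1}+(n-1)\,Q_{n-2},
$$

with $Q_0=1$ and $Q_{-1}=0$. So every $Q_n$ is nonnegative and nondecreasing in $s\ge1$. Consequently

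$$
\cot\theta_s=\frac{(s+y)Q+\vartheta Q}{\omega}
$$

increases with $s$. This proves the claim on the boundary. The Phragmén–Lindelöf principle for bounded harmonic functions extends it to the interior.

Now consider

$$
\Pi_K=\prod_{j=0}^{K-1}\frac{W_{s+2j}}{W_{s+2j+1}}=\frac{J_{s+1}}{J_s}\cdot\frac{J_{s+2K}}{J_{s+2K+1}}.
$$

Its argument is the alternating sum $\theta_s-\theta_{s+1}+\dots-\theta_{s+2K-1}$, which lies in $[0,\theta_s]$ by the claim. Extending to the lower quadrant by conjugation, we see that $\Pi_K$ is a complete Bernstein function of $\nu^2$.

For real $\nu>0$, the ratio $I_\nu(r)/I_0(r)$ is bounded and tends to $1$ as $r\to\infty$. The probability measures proportional to $r^{u-1}k(r)I_0(r)\,dr$ escape to infinity as $u\to\infty$. Therefore $J_u(\nu)/J_u(0)\to1$, and

$$
\frac{J_{s+1}(\nu)}{J_s(\nu)}=\lim_{K\to\infty}\frac{J_{s+2K+1}(0)}{J_{s+2K}(0)}\,\Pi_K(\nu).
$$

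The left side is thus a complete Bernstein function of $\nu^2$. □

PROOF OF THEOREM 4.2. The statements about admissibility will follow from Theorem 3.1(c).

*Condition* (A) *and part* (a). Put $q=e^{-2\tau}$ and $[m]=(1-q)\cdots(1-q^m)$, with $[0]=1$ and $1/[m]=0$ for $m<0$. Define

$$
u_n(l)=\frac{q^{\lambda_l/2}}{[n-l]\,[n+l+d-1]}.
$$

Let $N=2n+d-1$. By the $q$-binomial theorem, $[N]\,q^{-\lambda_n/2}u_n(l)$ is the coefficient of $z^{n-l}$ in

$$
\prod_{j=0}^{N-1}\big(1+q^{\,j-(N-1)/2}z\big).\tag{25}
$$

Pair the factors using $(1+rz)(1+z/r)=(1+z)^2+(r+r^{-1}-2)z$. This shows that (25) is a nonnegative combination of the polynomials $z^j(1+z)^{N-2j}$. The coefficient of $z^{n-l}$ in such a polynomial is $0$ if $j>n$. Otherwise, by (7), it is $b_{n-j}(l)$ times a positive constant not depending on $l$.

Hence $u_n(l)/u_n(0)$ is the coefficient sequence of an absolutely monotone distribution. It tends to $e^{-\tau\lambda_l}$ as $n\to\infty$, so $f$ is absolutely monotone. This gives (A), and also the case $a=1$.

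A direct calculation, using (16), gives

$$
Du_n(l)=(1-q^{2n+d})\,\alpha_l\,u_{n+1}(l),\qquad l\ge1.
$$

Moreover $u_0(l)=0$ for $l\ge1$. For $0<a<1$, the convergent series

$$
c_l=\sum_{n\ge0}a^n\,u_n(l)\prod_{j=0}^{n-1}(1-q^{2j+d})\tag{26}
$$

therefore satisfies $aDc_l=\alpha_lc_l$. After normalization it defines an absolutely monotone conjugate prior.

*Part* (b). Let $\pi$ be conjugate and put $t=\eta\cdot\mu$. Then

$$
D\hat\pi_1=\frac1d\int(1-t^2)\,d\pi,\qquad D\hat\pi_2=\frac1d\int t(1-t^2)\,d\pi\le D\hat\pi_1 .
$$

By (12), $\alpha_2\hat\pi_2\le\alpha_1\hat\pi_1\le\alpha_1$ and $a(1-\hat\pi_2)\le(d+1)\alpha_1$. Together these give $a(1-\alpha_1/\alpha_2)\le(d+1)\alpha_1$. Since $\alpha_2>\alpha_1$, part (b) follows.

*Part* (c). Let $d=1$. By (25), the sequence (26) is the coefficient sequence of

$$
\Phi_a(t)=\sum_{n\ge0}a^n\prod_{j=1}^n\frac{1+2tq^{j-1/2}+q^{2j-1}}{1-q^{2j}}.
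$$

Up to normalization, this is the $q$-exponential function of Ismail and Zhang (1994). Comparing powers of $a$ gives

$$
(1-a)\Phi_a=2taq^{1/2}\Phi_{aq}+(1+aq)\Phi_{aq^2}.
$$

So $g_a=\Phi_a\prod_{j\ge0}(1-aq^j)$ satisfies

$$
g_a(t)=2taq^{1/2}g_{aq}(t)+(1-a^2q^2)\,g_{aq^2}(t).\tag{27}
$$

This equation extends $g_a$ to an entire function of $a$ with values in $C[-1,1]$. By analytic continuation its coefficients satisfy $aDc_l=\alpha_lc_l$ for all $a$, and they tend to $0$. If a conjugate prior exists, Lemma 6.1 shows that $g_a(\eta\cdot\mu)\,d\mu$ is a multiple of it. So it suffices to prove that $g_a$ takes both signs when $a>1/q$.

For $0<a<1$ the function $g_a$ is positive. By (27), it is positive on $[0,1]$ for $a<1/q$, and on $(0,1]$ for $a=1/q$.

We first show that $g_a(1)\ge aq^{1/2}g_{aq}(1)>0$ for all $a>0$. For $a\le1/q$ this is immediate from (27). If it holds for $aq$, then

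$$
g_a(1)\ge2aq^{1/2}g_{aq}(1)-a^2q^2g_{aq^2}(1)\ge aq^{1/2}g_{aq}(1),
$$

so it holds for $a$.

Finally, we show that for each $a>1/q$ there is $t_a\in[0,1)$ such that $g_a(t_a)<0$ and $g_{aq}>0$ on $(t_a,1]$. If $a\le q^{-2}$, then (27) shows that $t_a=0$ will do. Suppose the statement holds for $a$, and let $t'$ be the largest zero of $g_a$ in $(t_a,1)$. Then $g_a>0$ on $(t',1]$, and by (27),

$$
g_{a/q}(t')=(1-a^2)\,g_{aq}(t')<0 .
$$

So the statement holds for $a/q$, and by induction for all $a>1/q=e^{2\tau}$. □
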